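\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\large\bf Coordinate Descent for MCP/SCAD Penalized Least Squares Always Converges Linearly: An Elementary Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\noindent{\bf Abstract:}
Sparse regression with the MCP or SCAD penalty is commonly computed by coordinate descent (CD). Jiao, Li, Liu and Lu used Kurdyka--{\L}ojasiewicz theory to show that CD converges linearly whenever its iterates have an accumulation point. We give a short, self-contained proof of their theorem, in which that theory is replaced by the pigeonhole principle and completing the square. The proof needs no accumulation point, so it also answers their question of whether this assumption can be removed. It gives an explicit convergence factor that depends only on the design matrix and the concavity of the penalty.

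\vspace{3mm}
\noindent\hrulefill

\section{Introduction}
Suppose that a sparse vector $x^{\dagger}\in\mathbb{R}^p$ is to be estimated from
\begin{equation}
b=Ax^{\dagger}+\xi,
\end{equation}
where $\xi\in\mathbb{R}^n$ is noise and $A\in\mathbb{R}^{n\times p}$ has columns $A_1,\dots,A_p$. We write $\|\cdot\|$ for the Euclidean norm. Our only assumption on $A$ is that $\|A_i\|=1$ for all $i$. The lasso \cite{Tib} estimates $x^\dagger$ by a convex program, at the price of shrinking large coefficients. The SCAD \cite{FL} and MCP \cite{Zhang} penalties were designed to avoid this bias. They lead to the nonconvex problem
\begin{equation}\label{model}
\min_{x\in\mathbb{R}^p}F(x)=\frac12\|Ax-b\|^2+\sum_{i=1}^p\rho(x_i),
\qquad \rho(t)=\int_0^{|t|}w(s)\,\mathrm{d}s .
\end{equation}
Table \ref{tab} gives $w$ in terms of the parameters $\lambda>0$ and $\tau$, with $u_+=\max\{u,0\}$. It also lists the concavity $\kappa\in(0,1)$ and the thresholding operator $\mathcal S(c)=\arg\min_t\{\frac12(t-c)^2+\rho(t)\}$.

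\begin{table}[ht]
\centering\small
\caption{The two penalties and their thresholding operators.}\label{tab}
\vspace{2mm}
\begin{tabular}{lll}
\hline
 & MCP $(\tau>1)$ & SCAD $(\tau>2)$\\ \hline
$w(s)$ & $(\lambda-s/\tau)_+$ & $\min\{\lambda,\ (\lambda\tau-s)_+/(\tau-1)\}$\\[1mm]
$\kappa$ & $1/\tau$ & $1/(\tau-1)$\\[1mm]
$\mathcal S(c)$ &
$\begin{cases}\sgn(c)\frac{\tau(|c|-\lambda)_+}{\tau-1}&|c|\le\lambda\tau\\ c&|c|>\lambda\tau\end{cases}$ &
$\begin{cases}\sgn(c)(|c|-\lambda)_+&|c|\le2\lambda\\ \sgn(c)\frac{(\tau-1)|c|-\lambda\tau}{\tau-2}&2\lambda<|c|\le\lambda\tau\\ c&|c|>\lambda\tau\end{cases}$\\ \hline
\end{tabular}
\end{table}

Coordinate descent (CD) for \eqref{model} was developed in \cite{BH,MFH}, where accumulation points of the iterates were shown to be stationary along the lines of \cite{Tseng}. Jiao, Li, Liu and Lu \cite[Theorem 2.1]{JLLL} proved that if an accumulation point exists, then the whole sequence converges to it linearly. They asked whether this assumption can be removed. The usual coercivity argument is not available, since $F$ is bounded on the null space of $A$, which is nontrivial when $p>n$.

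The proof in \cite{JLLL} rests on two general results. One is the convergence theorem of Attouch, Bolte and Svaiter \cite{ABS} for Kurdyka--{\L}ojasiewicz (KL) functions. The other is the theorem of Li and Pong \cite{LP} that $F$ has KL exponent $1/2$. The latter is in turn derived from the Luo--Tseng error bound \cite{LT,TY}, a separation property of stationary values, and a calculus rule for the minimum of finitely many KL functions. There are other approaches for related algorithms. Wang et al.\ \cite{WYYZZ} analyze the proximal gradient method through calmness of set-valued maps. Bertrand et al.\ \cite{BKBGM} obtain a local rate for accelerated CD by identifying the support, assuming convergence to a nondegenerate critical point with a positive definite restricted Hessian.

In this paper we prove the whole theorem of \cite{JLLL} with none of these tools and without the accumulation point assumption. We split $\mathbb{R}^p$ into finitely many cells, on each of which $F$ is a quadratic polynomial. On any cell that CD visits infinitely often, completing the square bounds $F(x^k)-\lim_jF(x^j)$ by a multiple of $\|x^k-x^{k-1}\|^2$. This one bound yields both the convergence and the rate.

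Several ingredients are known. The two one-step estimates, parts (a) and (b) of Theorem \ref{main}, are those of \cite{JLLL}, and we prove them again for completeness. The {\L}ojasiewicz inequality for a quadratic is classical; see \cite{FNQ} for its use in quadratic programming. The passage from such an inequality to a geometric rate goes back to Polyak \cite{Polyak}. Reductions to finitely many pieces appear in \cite{LP,WPB}. For nonconvex quadratic programs, Luo and Tseng \cite{LT} used their error bound to prove linear convergence of matrix splitting methods without assuming bounded iterates.

The simplification here is that we never estimate the distance from an iterate to the stationary set of $F$. We use only the critical \emph{value} of each quadratic piece. The critical points of that piece need not lie in its cell or be stationary for $F$, so no inequality constraints and no polyhedral error bound enter the argument.

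Section 2 describes the algorithm and contains the complete proof. Section 3 concludes.

\section{Convergence rate analysis of CD}

\subsection{Coordinate descent}
One sweep of CD \cite{BH,MFH} passes from $x^k$ to $x^{k+1}$ by minimizing $F$ exactly in the coordinates $1,\dots,p$ in turn. Because $\|A_i\|=1$, the function
$t\mapsto F(x_1^{k+1},\dots,x_{i-1}^{k+1},t,x_{i+1}^k,\dots,x_p^k)$
differs by a constant from
\begin{equation}\label{fi}
f_i^k(t)=\frac12(t-c_i^k)^2+\rho(t),\qquad
c_i^k=A_i^T\Big(b-\sum_{j<i}x_j^{k+1}A_j-\sum_{j>i}x_j^kA_j\Big).
\end{equation}
This gives Algorithm \ref{alg}. We shall use only the fact that $x_i^{k+1}$ minimizes $f_i^k$, and not the closed form of $\mathcal S$.

\begin{algorithm}[H]
\caption{Coordinate Descent}\label{alg}
\begin{algorithmic}
\State Choose any $x^0\in\mathbb{R}^p$.
\For{$k=0,1,2,\dots$}
\State For $i=1,\dots,p$, compute $c_i^k$ from \eqref{fi} and set $x_i^{k+1}=\mathcal S(c_i^k)$.
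\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Preliminaries on piecewise quadratic functions}
Subgradients are needed only to state the theorem in the form given in \cite{JLLL}.

\begin{Definition}[{\cite[Definition 8.3]{RW}}]\label{sub}
A vector $d$ is a \textbf{regular subgradient} of $F$ at $x$ if
$F(z)\ge F(x)+\langle d,z-x\rangle+o(\|z-x\|)$ as $z\to x$.
The \textbf{limiting subdifferential} $\partial F(x)$ consists of all limits of regular subgradients at points $z^l\to x$ with $F(z^l)\to F(x)$. In particular, it contains every regular subgradient at $x$.
\end{Definition}

The five points $0,\pm\lambda,\pm\lambda\tau$ cut the real line into six open intervals. By Table \ref{tab}, on each of these intervals $\rho''$ is constant, equal to $0$ or $-\kappa$.

\begin{Definition}
A \textbf{cell} is a product $Q=I_1\times\dots\times I_p$ in which each $I_i$ is one of these five points or six open intervals. Its set of \textbf{free coordinates} is $J=\{i: I_i\text{ is an open interval}\}$.
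\end{Definition}

The cells form a finite partition of $\mathbb{R}^p$. On a cell $Q$ the coordinates outside $J$ are fixed, so
\begin{equation}\label{piece}
F(x)=q(x_J)\quad\text{for }x\in Q,\qquad \nabla^2q=A_J^TA_J-\kappa D.
\end{equation}
Here $q$ is a polynomial of degree at most two on $\mathbb{R}^J$, the matrix $A_J$ consists of the columns indexed by $J$, and $D$ is diagonal with entries in $\{0,1\}$.

Let $\sigma$ be the smallest positive number that is an eigenvalue of some matrix $A_J^TA_J-\kappa D$ of this form. It exists because there are finitely many such matrices and $A_1^TA_1=1$ is one of them. It depends only on $A$ and $\kappa$.

In the next proposition, $q$ need not be convex and the sequence need not be bounded.

\begin{Proposition}\label{square}
Let $q$ be a polynomial of degree at most two on $\mathbb{R}^m$ whose Hessian has no eigenvalue in $(0,\sigma)$. If $\nabla q(y^l)\to0$ and $q(y^l)\to v$ along some sequence $\{y^l\}$, then
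\[
q(y)-v\le\frac1{2\sigma}\|\nabla q(y)\|^2\qquad\text{for all }y\in\mathbb{R}^m.
\]
\end{Proposition}

\begin{proof}
An orthogonal change of variables preserves $\|\nabla q\|$, so we may assume that
$q(y)=q(0)+\sum_j(\frac12\mu_jy_j^2+\beta_jy_j)$, where the $\mu_j$ are the eigenvalues of the Hessian. Then $\partial_jq(y)=\mu_jy_j+\beta_j$. If $\mu_j=0$, the assumption $\nabla q(y^l)\to0$ forces $\beta_j=0$. Completing the square in the other variables gives, for some constant $\gamma$,
\[
q(y)=\gamma+\sum_{j:\,\mu_j\ne0}\frac{(\partial_jq(y))^2}{2\mu_j}.
\]
Taking the limit along $\{y^l\}$ shows that $\gamma=v$. Finally, $1/\mu_j\le1/\sigma$ for every nonzero $\mu_j$, whether positive or negative.
\end{proof}

\subsection{Linear convergence rate}
Put
\[
\theta=\frac{1-\kappa}{2}>0,\qquad \nu=\frac{p}{\sqrt{p^2+2\theta\sigma}}\in(0,1).
\]

\begin{Theorem}\label{main}
Let $\rho$ be the MCP or SCAD penalty, and run Algorithm \ref{alg} from an arbitrary $x^0\in\mathbb{R}^p$. Then:
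\begin{enumerate}[(a)]
\item $F(x^k)-F(x^{k+1})\ge\theta\|x^{k+1}-x^k\|^2$ for every $k\ge0$.
\item For every $k\ge0$ there is $d^{k+1}\in\partial F(x^{k+1})$ with $\|d^{k+1}\|\le p\|x^{k+1}-x^k\|$.
\item If a subsequence $x^{k_l}$ tends to $\bar x$, then $F(x^{k_l})\to F(\bar x)$.
\item $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ tends to a point $x^*$ with $0\in\partial F(x^*)$.
\item The convergence is linear: there is $M\ge0$ such that $\|x^k-x^*\|\le M\nu^k$ for every $k\ge0$.
\end{enumerate}
\end{Theorem}

By (d), $x^*$ is the only accumulation point, so this statement contains \cite[Theorem 2.1]{JLLL}.

\begin{proof}
(a) The function $w(s)+\kappa s$ is nonnegative and nondecreasing on $[0,\infty)$, so $\rho(t)+\frac\kappa2t^2=\int_0^{|t|}(w(s)+\kappa s)\,\mathrm{d}s$ is convex. Hence $f_i^k$ is strongly convex with modulus $1-\kappa=2\theta$. Its minimizer is $x_i^{k+1}$, and therefore
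\[
f_i^k(x_i^k)-f_i^k(x_i^{k+1})\ge\theta\,(x_i^k-x_i^{k+1})^2 .
\]
The left side is the decrease of $F$ in the $i$th update. Summing over $i$ proves (a).

\medskip
(b) Define $d^{k+1}$ by
\begin{equation}\label{d}
d_i^{k+1}:=A_i^T(Ax^{k+1}-b)+c_i^k-x_i^{k+1}=\sum_{j>i}A_i^TA_j\,(x_j^{k+1}-x_j^k),
\end{equation}
where the second equality follows from \eqref{fi} and $\|A_i\|=1$. Since $|A_i^TA_j|\le1$, the Cauchy--Schwarz inequality gives $\|d^{k+1}\|\le p\|x^{k+1}-x^k\|$. For any $z\in\mathbb{R}^p$, the inequality $f_i^k(z_i)\ge f_i^k(x_i^{k+1})$ can be written as
\[
\rho(z_i)\ge\rho(x_i^{k+1})+(c_i^k-x_i^{k+1})(z_i-x_i^{k+1})-\tfrac12(z_i-x_i^{k+1})^2 .
\]
Sum over $i$ and add the tangent inequality at $x^{k+1}$ for the convex function $\frac12\|Az-b\|^2$. The result is
\begin{equation}\label{prox}
F(z)\ge F(x^{k+1})+\langle d^{k+1},z-x^{k+1}\rangle-\tfrac12\|z-x^{k+1}\|^2,
\end{equation}
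so $d^{k+1}\in\partial F(x^{k+1})$ by Definition \ref{sub}.

\medskip
(c) This holds because $F$ is continuous.

\medskip
(d) and (e). By (a) and $F\ge0$, the values $F(x^k)$ decrease to a limit $v$, and $x^{k+1}-x^k\to0$. By (b), $d^k\to0$. Write $r_k=F(x^k)-v\ge0$. There are only finitely many cells, so there is $k_0$ such that each $x^{k+1}$ with $k\ge k_0$ lies in a cell visited infinitely often. We claim that
\begin{equation}\label{key}
r_{k+1}\le\frac1{2\sigma}\|d^{k+1}\|^2\qquad\text{for all }k\ge k_0 .
\end{equation}

Fix a cell $Q$ that is visited infinitely often, with $J$ and $q$ as in \eqref{piece}. If $J$ is empty, then $Q$ is a single point at which $F=v$, and there is nothing to prove. Otherwise, let $x^{k+1}\in Q$ and $i\in J$. Then $f_i^k$ is differentiable at its minimizer $x_i^{k+1}$, so $\rho'(x_i^{k+1})=c_i^k-x_i^{k+1}$. By \eqref{d}, this means that
\[
\nabla q(x_J^{k+1})=d_J^{k+1}\qquad\text{whenever }x^{k+1}\in Q .
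\]
Along the visits to $Q$ we thus have $\nabla q(x_J^{k+1})\to0$ and $q(x_J^{k+1})=F(x^{k+1})\to v$. Proposition \ref{square} gives $r_{k+1}\le\|d_J^{k+1}\|^2/(2\sigma)$ at every such visit, which proves \eqref{key}.

Combining \eqref{key} with (b) and (a), we obtain for $k\ge k_0$
\[
r_{k+1}\le\frac{p^2}{2\sigma}\|x^{k+1}-x^k\|^2\le\frac{p^2}{2\theta\sigma}(r_k-r_{k+1}),
\qquad\text{hence}\qquad r_{k+1}\le\nu^2r_k .
\]
As $r_k$ is nonincreasing, it follows that $r_k\le\nu^{2(k-k_0)}r_0$ for every $k\ge0$. Using (a) once more,
\[
\|x^{k+1}-x^k\|\le\sqrt{r_k/\theta}\le\eta\nu^k,\qquad \eta:=\nu^{-k_0}\sqrt{r_0/\theta}.
\]
The steps are therefore summable, so $x^k$ has a limit $x^*$, and
\[
\|x^k-x^*\|\le\sum_{j\ge k}\|x^{j+1}-x^j\|\le\frac{\eta}{1-\nu}\,\nu^k .
\]
Letting $k\to\infty$ in \eqref{prox} gives $F(z)\ge F(x^*)-\frac12\|z-x^*\|^2$ for all $z$, so $0\in\partial F(x^*)$.
\end{proof}

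\section{Conclusion}
We have shown by an elementary argument that CD for MCP or SCAD penalized least squares converges linearly to a stationary point from every initial point. In particular, the accumulation point assumed in \cite{JLLL} always exists. The factor $\nu$ does not depend on $b$, $\lambda$ or $x^0$, although it may be very close to $1$. The constant $M$ involves the index $k_0$, for which the proof gives no bound. An estimate of $k_0$ would turn Theorem \ref{main} into an iteration complexity bound.

\end{document}
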